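# Tighter Variational Representations of $f$-Divergences via Polynomials of Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard variational bound on an $f$-divergence can be tightened by optimising over transformations of the test function, but the resulting objective is generally no longer an expectation. For smooth $f$ with $f''>0$ we construct an exact representation whose objective is the mean of a statistic of $n$ sample pairs. It is never below the standard objective, and it comes within $O(n^{-2})$ of all Sobolev transformations on a given compact range at once. This rate is optimal, even against affine transformations. For the KL divergence we also give a simple kernel estimator and relate it to MMD.

## 1. Introduction

Variational representations turn an $f$-divergence into a maximisation over test functions, or *critics*. The standard objective (Nguyen et al., 2010) is a difference of two expectations, so it has an unbiased estimate on any batch of samples. Theorem 1 of (Ruderman et al., 2012) gives an objective that is at least as tight at every critic, and which amounts to applying the best shift to the critic. Affine transformations do better still (Agrawal & Horel, 2021), and (Birrell et al., 2022) allow arbitrary families of transformations. In each case the best transformation depends on the unknown distributions. Fitting it on the batch can destroy the lower bound. Fitting it on held-out data can make the bound worse than the one we started from.

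Other objectives use several samples jointly. InfoNCE (van den Oord et al., 2018) is capped at the logarithm of the batch size and so is not an exact representation; see (Poole et al., 2019; Ryu et al., 2025) for variants and analysis. The rank-based lower bounds of (Stein & de Frutos, 2026) have error $O(1/n)$ at resolution $n$ for smooth density ratios.

We show that the gain from transforming a critic can be collected without learning the transformation. A single unbiased objective competes with shifts, affine maps and all other Sobolev transformations on a given range, with no regularity assumption on the distributions. We prove this in the rest of this section. Section 2 gives a simpler kernel construction for KL. Section 3 proves that our rate is optimal and gives a qualitative version for every $f$.

### 1.1. Polynomial Functionals

Let $X_i\sim P$ and $Y_i\sim Q$ be independent points of a space $\mathcal X$. A critic is a bounded measurable $\phi:\mathcal X\to\mathbb R$. An *$n$-sample objective* is the expectation of a fixed Borel function of $\phi(X_1),\phi(Y_1),\dots,\phi(X_n),\phi(Y_n)$. If that function is bounded we call its expectation a *polynomial of degree $n$*. Degrees add under products, since the factors can use disjoint samples (Halmos, 1946).

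Polynomial approximation is a familiar tool in divergence estimation (Han et al., 2016). Following (Kong & Valiant, 2018), we apply it to covariance operators. We need a variant of the usual Chebyshev approximation of a resolvent. For each $\mu>0$ there is a polynomial $S_\mu$ of degree at most $8/\sqrt\mu$ such that, for $\sigma\in[0,1]$,

$$0\le S_\mu(\sigma)\le\frac{\sigma}{\sigma+\mu},\qquad 1-S_\mu(\sigma)\le\frac{2\mu}{\sigma+\mu},\tag{1}$$

and, if $\mu\le1$,

$$0\le\frac{\sigma}{\sigma+\mu}-S_\mu(\sigma)\le\frac{\mu\sigma}{8(\sigma+\mu)^2}.\tag{2}$$

For $\mu>1$ take $S_\mu=0$. Otherwise let $T_d$ be the Chebyshev polynomial of degree $d=\lceil8/\sqrt\mu\rceil$ and put

$$S_\mu(\sigma)=\frac1{\sigma+\mu}\left(\sigma-\mu\,\frac{1-T_d(1-2\sigma)}{T_d(1+2\mu)-1}\right).$$

The bracket vanishes at $-\mu$, so this is a polynomial. We have $0\le1-T_d(1-2\sigma)\le2\min(1,d^2\sigma)\le164\,\sigma/(\sigma+\mu)$ and $T_d(1+2\mu)\ge\frac12(1+2\sqrt\mu)^d\ge e^8/2$. These give (2), which implies (1).

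### 1.2. Unbiased Variational Approximations of $f$-divergences

Let $f:[0,\infty)\to(-\infty,\infty]$ be convex, lower semi-continuous and finite on $(0,\infty)$, with $f(1)=0$. For distributions $P\ll Q$ write

$$\mathbb I_f(P,Q)=\mathbb E_Q\big[f(dP/dQ)\big],\qquad N(\phi)=\mathbb E_P[\phi]-\mathbb E_Q[f^\star(\phi)].$$

The standard representation is $\mathbb I_f(P,Q)=\sup_\phi N(\phi)$. The restricted objective of (Ruderman et al., 2012) equals $R(\phi)=\sup_{c\in\mathbb R}N(\phi-c)$ (Ben-Tal & Teboulle, 2007; Birrell et al., 2022). Its successors for a family $\mathcal T$ of scalar transformations are $N_{\mathcal T}(\phi)=\sup_{\tau\in\mathcal T}N(\tau\circ\phi)$.

For a nondegenerate compact interval $I$, let $\mathcal T_I$ consist of the maps $\tau:\mathbb R\to\mathbb R$ that fix all points outside $I$, map $I$ into itself, and are absolutely continuous on $I$ with

$$\Omega(\tau):=\int_I(\tau(t)-t)^2+(\tau'(t)-1)^2\,dt<\infty .$$

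**Theorem 1.** *Suppose $f$ is infinitely differentiable on $(0,\infty)$ with $f''>0$, and let $I\subset f'((0,\infty))$. There are a constant $C=C(f,I)$ and, for each $n\ge2$, an $n$-sample objective $L_n$ such that for all distributions $P\ll Q$*

$$\mathbb I_f(P,Q)=\sup_\phi L_n(\phi),\tag{3}$$

*and for every class $\mathcal F$ of critics*

$$\mathbb I_f(P,Q)\ \ge\ \sup_{\phi\in\mathcal F}L_n(\phi)\ \ge\ \sup_{\phi\in\mathcal F}\,\sup_{\tau\in\mathcal T_I}\Big\{N(\tau\circ\phi)-\frac{C}{n^2}\Omega(\tau)\Big\}\ \ge\ \sup_{\phi\in\mathcal F}N(\phi).\tag{4}$$

The hypothesis covers KL, reverse KL, Hellinger, Jensen–Shannon and all $\alpha$-divergences. Write $P^\phi,Q^\phi$ for the laws of $\phi$, and call $\phi$ *calibrated* if $dP^\phi/dQ^\phi=(f^\star)'$. The theorem compares with earlier bounds in three ways.

First, $L_n(\phi)>N(\phi)$ for every uncalibrated critic with values in the interior of $I$. Indeed, some smooth $h$ supported in that interior makes $\tau=\mathrm{id}+\epsilon h$ gain order $\epsilon$ in (4), at a cost of order $\epsilon^2$.

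Second, $\sup_cL_n(\phi-c)\ge R(\phi)$, and $\sup_{\tau\in\mathcal T}L_n(\tau\circ\phi)\ge N_{\mathcal T}(\phi)$ for any $\mathcal T$. The inequalities are strict whenever the earlier optimum is attained at such an uncalibrated critic.

Third, this outer optimisation can be dropped. If $\phi$ and its best shift take values in $I$, clipping the shift to $I$ gives $L_n(\phi)\ge R(\phi)-O(n^{-2})$, uniformly in $P$ and $Q$. If $\phi$ and $f'(dP^\phi/dQ^\phi)$ take values in $I$, approximating the latter by Lipschitz maps gives $L_n(\phi)\to\mathbb I_f(P^\phi,Q^\phi)$. This limit is the largest lower bound that the laws of $\phi$ can support. In that case $L_n(\phi)$ eventually exceeds any given $N_{\mathcal T}(\phi)$ that falls short of it.

*Proof.* We construct a polynomial $W$ and put $L_n=N+W$. We may assume $N(\phi)$ is finite, since otherwise $L_n(\phi)$ and every $N(\tau\circ\phi)$ equal $-\infty$. Constants $C$ depend only on $f$ and $I$.

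**Step 1: reduction to an interval.** We use the correspondence between divergences and proper losses (Reid & Williamson, 2011). Put

$$F(s)=(1-s)f\Big(\frac s{1-s}\Big),\qquad\psi(s)=f'\Big(\frac s{1-s}\Big),\qquad J=\psi^{-1}(I),\qquad\eta=\frac{dP}{d(P+Q)}.$$

Then $F''>0$ on $(0,1)$, and

$$\mathbb I_f(P,Q)-N(\phi)=\int F(\eta)-\big[\eta\phi-(1-\eta)f^\star(\phi)\big]\,d(P+Q).$$

The integrand is nonnegative. On $\{\phi\in I\}$ the bracket is the tangent to $F$ at $s=\psi^{-1}(\phi)$, evaluated at $\eta$.

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $J$ and is supported in the interior of a compact interval $J'\subset(0,1)$. Let $A:\mathbb R\to\mathbb R$ agree with $F$ on $J$ and satisfy $A''=\chi F''+2a(1-\chi)$. If $0<2a\le\min_{J'}F''$, then $A''\ge2a$ everywhere and $A\le F$ on $J'$. On $[0,1)\setminus J'$, Taylor's formula at the nearest endpoint of $J$ gives $F-A\ge c_0-a$, where $c_0>0$ comes from $(1-\chi)F''$ and does not depend on $a$. Fix $a$ small enough that $A\le F$ on $[0,1)$, and let

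$$B(x,y)=A(x)-A(y)-A'(y)(x-y)\ge a(x-y)^2 .$$

Restrict $P+Q$ and $(1-s)P-sQ$ to $\{\phi\in I\}$. Denote their images under $s$ by $M$ and $eM$, so that $M(J)\le2$ and $|e|\le1$. For bounded Borel $u$ on $J$ define

$$\Gamma(u)=\int B(s+e,s)-B(s+e,s+u)\,dM,\qquad G=\Gamma(e).$$

The integrand is the difference of the tangents to $A$ at $s+u$ and at $s$, evaluated at $s+e$. It is affine in $e$, so it can be integrated on $\{\phi\in I\}$ with $\eta$ in place of $s+e$. Tangents to $A$ lie below $F$, whence $G\le\mathbb I_f(P,Q)-N(\phi)$. For $u=\psi^{-1}\circ\tau\circ\psi-\mathrm{id}$ the same calculation gives $\Gamma(u)=N(\tau\circ\phi)-N(\phi)$.

Let $H$ be the Sobolev space on $J$ with $\|u\|_H^2=\kappa\int_J(u^2+u'^2)$, where $\kappa$ is chosen so that $2\|u\|_\infty^2\le\|u\|_H^2$. By the chain rule, the $u$ just defined has $\|u\|_H^2\le C\Omega(\tau)$. It therefore suffices to find a polynomial $W$ of degree at most $n$ with

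$$\Gamma(u)-Cn^{-2}\|u\|_H^2\le W\le G\qquad\text{for all }u\in H.\tag{5}$$

Then (4) follows, and (3) follows from $N\le L_n\le\mathbb I_f$.

Unmarked norms and inner products will be those of $L^2(M)$. The inclusion $\iota:H\to L^2(M)$ is a contraction, so $K=\iota\iota^*$ and $\Sigma=\iota^*\iota$ have spectrum in $[0,1]$. Both integrate the fixed, bounded reproducing kernel of $H$ against $M$. Any $d$-fold integral of a fixed bounded function against copies of $M$ and $eM$ is a polynomial of degree $d$.

**Step 2: comparison with ridge regression.** For $0<\lambda\le1$ let $v$ minimise $\|e-u\|^2+\lambda\|u\|_H^2$ over $u\in H$. Clipping to $[-1,1]$ does not increase this strictly convex objective, so $|v|\le1$. The normal equation is

$$\langle e-v,z\rangle=\lambda\langle v,z\rangle_H\qquad(z\in H).\tag{6}$$

Define

$$V(\lambda)=\langle e,K(K+\lambda)^{-1}e\rangle,\qquad E(\lambda)=\lambda\|v\|_H^2=\langle e,\lambda K(K+\lambda)^{-2}e\rangle,\qquad D(\lambda)=\int B(s+v,s)\,dM .$$

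The minimum of the ridge objective is $\|e\|^2-V(\lambda)$.

Let $h_u=A'(s+u)-A'(s)$. Since $A''$ and $A'''$ are bounded, $\|h_u\|_H\le C\|u\|_H$. The identity

$$B(s+e,s+u)=B(s+e,s+v)+B(s+v,s+u)+(e-v)(h_v-h_u)$$

and (6) give

$$G=D+\int B(s+e,s+v)\,dM+\lambda\langle v,h_v\rangle_H\ge D+a(\|e\|^2-V)-CE,$$

$$\Gamma(u)=D-\int B(s+v,s+u)\,dM+\lambda\langle v,h_u\rangle_H\le D-a\|u-v\|^2+CE+C\lambda\|u\|_H^2 .$$

For $\lambda\le\lambda_0\le1$, expanding the ridge objective about $v$ yields

$$\|u-v\|^2+\lambda\|u-v\|_H^2=\|e-u\|^2+\lambda\|u\|_H^2-\|e\|^2+V(\lambda)\ge V(\lambda)-V(\lambda_0)-\lambda_0\|u\|_H^2 .$$

Combining the last three displays, we obtain

$$\Gamma(u)-C\lambda_0\|u\|_H^2-aV(\lambda_0)-CE(\lambda)\ \le\ D(\lambda)-aV(\lambda)\ \le\ G-a\|e\|^2+CE(\lambda).\tag{7}$$

**Step 3: polynomial approximation.** We claim there are polynomials $\tilde V(\lambda)$ and $\tilde D(\lambda)$ of degree at most $17/\sqrt\lambda$ with

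$$|\tilde V-V|\le E/8,\qquad|\tilde D-D|\le CE.\tag{8}$$

By (2) we can take $\tilde V=\langle e,S_\lambda(K)e\rangle$. This is a polynomial because $S_\lambda(0)=0$.

The difficulty with $D$ is that we have no uniform pointwise bound on polynomial approximations of $v$. We therefore replace multiplication by $v$ with a self-adjoint contraction, in the spirit of Szegő-type theorems (Laptev & Safarov, 1996).

Let $U_j$ be the Chebyshev polynomials of the second kind, so $|U_j|\le j+1$ and $|U_j'|\le(j+1)^3$ on $[-1,1]$. Expand the smooth function

$$\Psi(s,t)=B(s+t,s)/t^2=\sum_{j\ge0}c_j(s)U_j(t),\qquad(s,t)\in J\times[-1,1].$$

The $c_j$ are the sine coefficients of $\Psi(s,\cos\theta)\sin\theta$, so $\|c_j\|_{C^1}$ decays faster than any power of $j$. We have $D=\sum_j\langle c_jv,U_j(v)v\rangle$. Write $\mathsf e$ and $\mathsf v$ for multiplication by $e$ and $v$, and set

$$S^{(j)}=S_{(j+1)^2\lambda}(K),\qquad\tilde D=\sum_j\big\langle c_jS^{(j)}e,\ U_j\big(S^{(j)}\mathsf eS^{(j)}\big)S^{(j)}e\big\rangle .$$

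Only terms with $(j+1)^2\lambda\le1$ are nonzero. Each has at most $2j+2$ factors $S^{(j)}$, and each occurrence of $e$ is integrated by its own factor $K$. Thus $\tilde D$ is a polynomial of degree at most $16/\sqrt\lambda+1$.

If $v=0$ then $Ke=0$ and $D=\tilde D=0$. Otherwise fix $j$ and put

$$\mu=(j+1)^2\lambda,\qquad S=S^{(j)},\qquad Z=S\mathsf eS,\qquad\omega=\mu\|v\|_H^2=(j+1)^2E,$$

$$\|z\|_\lambda^2=\|z\|^2+\lambda\|z\|_H^2,\qquad[g]=\|g\|_\infty+\|g\|_H/\|v\|_H .$$

We have $[v]\le2$. The product rule gives $[gh]\le[g][h]$, $[c_jg]\le C\|c_j\|_{C^1}[g]$ and $[U_i(v)g]\le2(i+1)^3[g]$.

Write $S_\mu(\sigma)=\sigma p(\sigma)$ and regard $Sx$ as the element $p(\Sigma)\iota^*x$ of $H$. For $x\in L^2(M)$ and $g,h\in H$, the spectral theorem and (1) give

$$\|Sx\|_\lambda\le\|x\|,\quad\|Sg\|_H\le\|g\|_H,\quad\|(1-S)g\|_\lambda^2\le2\mu\|g\|_H^2,\quad|\langle h,(1-S)g\rangle|\le2\mu\|g\|_H\|h\|_H.\tag{9}$$

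We also need a Caccioppoli-type estimate. Testing (6) with $vz^2$ and using $|e|,|v|\le1$ gives

$$\|z\|^2\ge\lambda\kappa\int_J\big(v'^2z^2+2vv'zz'\big)\ge\lambda\kappa\int_J\big(\tfrac12v'^2z^2-2z'^2\big).$$

Hence $\lambda\kappa\int_Jv'^2z^2\le4\|z\|_\lambda^2$. By (6) and Cauchy–Schwarz,

$$|\langle z,(e-v)g\rangle|=\lambda\kappa\Big|\int_Jg(vz+v'z')+g'v'z\Big|\le2\sqrt E\,[g]\,\|z\|_\lambda.\tag{10}$$

Put $\Delta=Z-\mathsf v$ and $\zeta=Se-v$. We show that, for $[g],[h]\le1$,

$$\|\Delta g\|+\|\zeta\|\le C\sqrt\omega,\qquad|\langle h,\Delta g\rangle|+|\langle g,\zeta\rangle|\le C\omega.\tag{11}$$

We have

$$\Delta g=-S\mathsf e(1-S)g+S\big((e-v)g\big)-(1-S)(vg),\qquad\zeta=S(e-v)-(1-S)v .$$

The terms containing $1-S$ have norm at most $C\sqrt\omega$ by (9). For the other two, pair with a unit vector $x$ and apply (10) or (6) with $z=Sx$. This proves the first bound.

Next, $\langle g,\zeta\rangle=\lambda\langle v,Sg\rangle_H-\langle g,(1-S)v\rangle$, which is at most $C\omega$ in absolute value by (9). With $\bar g=(1-S)g$ and $\bar h=(1-S)h$,

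$$\langle h,\Delta g\rangle=\langle e-v,gh\rangle-\langle\bar h,eg\rangle-\langle\bar g,eh\rangle+\langle\bar h,e\bar g\rangle .$$

The first term is controlled by (6) and the last by (9). In the middle terms split $e=(e-v)+v$, and use (10) on the first part and (9) on the second. This proves (11).

The Chebyshev recurrence gives

$$\Delta_l:=U_l(Z)-U_l(\mathsf v)=2\sum_{i<l}U_{l-1-i}(Z)\,\Delta\,U_i(\mathsf v).$$

As $Z$ is a self-adjoint contraction, $\|U_i(Z)\|\le i+1$. So (11) gives $\|\Delta_lg\|\le C(j+1)^5\sqrt\omega\,[g]$ for $l\le j$. Applying (11) once more,

$$|\langle h,\Delta_jg\rangle|\le2\sum_{i<j}\big|\big\langle U_{j-1-i}(v)h+\Delta_{j-1-i}h,\ \Delta\big(U_i(v)g\big)\big\rangle\big|\le C(j+1)^9\omega\,[g][h].$$

The $j$th term of $\tilde D-D$ equals

$$\langle c_jv,\Delta_jv\rangle+2\langle c_jU_j(v)v,\zeta\rangle+\langle c_j\zeta,\Delta_jv\rangle+\langle\Delta_j(c_jv),\zeta\rangle+\langle c_j\zeta,U_j(Z)\zeta\rangle .$$

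Its absolute value is thus at most $C\|c_j\|_{C^1}(j+1)^{11}E$. Summing over $j$ proves (8).

**Step 4: averaging over scales.** The errors $CE$ need not be small at any single scale, but their sum over scales is controlled. Let $\lambda_i=2^{-i}\lambda_0$ for $0\le i\le m$, and let $\Theta=V(\lambda_m)-V(\lambda_0)$. The spectral formulas for $V$ and $E$ show that

$$V(\lambda/2)-V(\lambda)\ge\tfrac12\max\{E(\lambda),E(\lambda/2)\}.$$

Hence $\sum_{i=1}^mE(\lambda_i)\le2\Theta$ and $E(\lambda_0)\le2\Theta$. Define

$$W=\frac1m\sum_{i=1}^m\big(\tilde D(\lambda_i)-a\tilde V(\lambda_i)\big)+\frac a2\big(\tilde V(\lambda_0)+\tilde V(\lambda_m)\big).$$

The errors from (7) and (8) total at most $C\Theta/m+a\Theta/4$. Fix $m=m(f,I)$ so that this is at most $a\Theta/2$. Then

$$W\le G-a\|e\|^2+\frac a2\big(V(\lambda_0)+V(\lambda_m)+\Theta\big)=G-a\big(\|e\|^2-V(\lambda_m)\big)\le G,$$

$$W\ge\Gamma(u)-C\lambda_0\|u\|_H^2-aV(\lambda_0)+\frac a2\big(V(\lambda_0)+V(\lambda_m)-\Theta\big)=\Gamma(u)-C\lambda_0\|u\|_H^2 .$$

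The degree of $W$ is at most $n_0/\sqrt{\lambda_0}$, where $n_0=17\cdot2^{m/2}$. For $n\ge n_0$, taking $\lambda_0=(n_0/n)^2$ proves (5).

For $2\le n<n_0$ take the quadratic $W=a\|\iota^*e\|_H^2\le a\|e\|^2\le G$. Then

$$\Gamma(u)=\langle e,h_u\rangle-\int B(s,s+u)\,dM\le\|\iota^*e\|_H\|h_u\|_H\le W+C\|u\|_H^2,$$

which gives (5) after enlarging $C$. $\square$

## 2. Estimation with Kernels

Theorem 1 controls the mean of a statistic but not its size. For KL, accepting the rate $1/n$ gives a correction of only logarithmic size, which also works with kernels on $\mathcal X$ itself. We write KL as a mixture of weighted $\chi^2$-divergences, as in (Bach, 2026), and replace the matrix inversions used there by one pass of least mean squares.

Let $f(t)=t\ln t$. Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable feature map $\Phi$ and $\|\Phi(x)\|_{\mathcal H}\le1$. Suppose $\rho:=e^{\phi-1}\le\beta$, where $\beta\ge1$. For $\pi\in(0,1)$ put $\theta_0=0$ and

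$$b_i=\Phi(X_i)-\rho(Y_i)\Phi(Y_i),\qquad\Sigma_i=\pi\,\Phi(X_i)^{\otimes2}+(1-\pi)\rho(Y_i)\Phi(Y_i)^{\otimes2},$$

$$\theta_i=\theta_{i-1}+\frac{b_i-\Sigma_i\theta_{i-1}}\beta,\qquad\hat W_n=\int_0^1\frac{1-\pi}n\sum_{i=1}^n\langle b_i,\theta_{i-1}\rangle_{\mathcal H}\,d\pi .$$

Given the Gram matrix, each $\pi$ costs $O(n^2)$ operations. The integrand is a polynomial in $\pi$ of degree less than $n$, so quadrature evaluates $\hat W_n$ exactly.

**Theorem 2.** *Let $\delta=P-\rho Q$, $M_\pi=\pi P+(1-\pi)\rho Q$ and $W_n=\mathbb E\hat W_n$. Then $|\hat W_n|\le3\beta+\ln n$ and*

$$0=W_1\le W_2\le\dots\le KL(P,Q)-N(\phi).$$

*For $n\ge2$,*

$$W_n\ge\int_0^1(1-\pi)\sup_{g\in\mathcal H}\Big\{2\int g\,d\delta-\int g^2\,dM_\pi-\frac{2\beta}{n-1}\|g\|_{\mathcal H}^2\Big\}\,d\pi.\tag{12}$$

*If $\mathcal H$ is dense in $L^2(P+Q)$, then $N(\phi)+W_n\uparrow KL(P,Q)$.*

*Proof.* Taylor's formula gives

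$$t\ln t-t+1=\int_0^1\frac{(1-\pi)(t-1)^2}{\pi t+1-\pi}\,d\pi.\tag{13}$$

Hence $KL(P,Q)-N(\phi)=\int_0^1(1-\pi)\|e_\pi\|^2_{L^2(M_\pi)}\,d\pi$, where $e_\pi=d\delta/dM_\pi$ is bounded for each $\pi$. Let $K_\pi$ be the kernel integral operator on $L^2(M_\pi)$. Its spectrum lies in $[0,\beta]$, and independence gives

$$\mathbb E\langle b_i,\theta_{i-1}\rangle_{\mathcal H}=\big\langle e_\pi,\big(1-(1-K_\pi/\beta)^{i-1}\big)e_\pi\big\rangle_{L^2(M_\pi)}.$$

These numbers increase from $0$ and are at most $\|e_\pi\|^2$. They converge to it when $\mathcal H$ is dense, since $K_\pi$ is then injective. This proves the chain of inequalities and the limit.

For $x\in[0,1]$, summing $(1-x)^i+(1-x)^{n-i}\le1+(1-x)^n$ over $0<i<n$ and rearranging gives

$$\frac1n\sum_{i=0}^{n-1}(1-x)^i\le\frac2{2+(n-1)x}.$$

So the average of the numbers above is at least $\langle e_\pi,K_\pi(K_\pi+\frac{2\beta}{n-1})^{-1}e_\pi\rangle$, which is the supremum in (12).

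For the pathwise bound, define

$$\Lambda_ig=\Big(\sqrt\pi\,g(X_i),\ \sqrt{(1-\pi)\rho(Y_i)}\,g(Y_i)\Big),\qquad z_i=\Big(\frac1{\sqrt\pi},\ -\sqrt{\frac{\rho(Y_i)}{1-\pi}}\Big),\qquad o_i=\Lambda_i\theta_{i-1}.$$

Then $b_i=\Lambda_i^*z_i$, $\Sigma_i=\Lambda_i^*\Lambda_i$ and $\|\Lambda_i\|^2\le\beta$. Expanding the update gives $\beta(\|\theta_i\|_{\mathcal H}^2-\|\theta_{i-1}\|_{\mathcal H}^2)\le|z_i|^2-|o_i|^2$. Thus $\sum|o_i|^2\le\sum|z_i|^2$, and

$$\Big|\frac1n\sum_i\langle b_i,\theta_{i-1}\rangle_{\mathcal H}\Big|\le\frac1\pi+\frac\beta{1-\pi}.$$

The left side is also at most $2\beta n$, because $\|\theta_i\|_{\mathcal H}\le2i$. Use this last bound for $\pi<1/n$ and the displayed one elsewhere. $\square$

A kernel on the values of the critic turns (12) into a comparison with transformations.

**Corollary 3.** *For the kernel $\exp(-|\phi(x)-\phi(x')|)$, every $n\ge2$ and every $h\in H^1(\mathbb R)$,*

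$$N(\phi)+W_n\ge N(\phi+h\circ\phi)-\frac{\beta e^{2\|h\|_\infty}}{2(n-1)}\int_{\mathbb R}(h^2+h'^2).$$

*Proof.* Insert $g_\pi\circ\phi$ in (12), where $g_\pi=(e^h-1)/(\pi e^h+1-\pi)$. The affine function

$$t\mapsto\int_0^1(1-\pi)\big[2(t-1)g_\pi-(\pi t+1-\pi)g_\pi^2\big]\,d\pi$$

lies below (13) and touches it at $t=e^h$, so it equals $th-e^h+1$. The unpenalised terms therefore integrate to $N(\phi+h\circ\phi)-N(\phi)$. For the penalty, $\|g_\pi\circ\phi\|_{\mathcal H}^2\le\frac12\int(g_\pi^2+g_\pi'^2)$ for this kernel, and $|\partial g_\pi/\partial h|\le e^{|h|}$. $\square$

### 2.1. Relation to Maximum Mean Discrepancy

The first nonzero correction is

$$W_2=\frac1{4\beta}\big\|\mathbb E_P[\Phi]-\mathbb E_Q[\rho\Phi]\big\|_{\mathcal H}^2=\frac1{4\beta}\,\mathrm{MMD}^2(P,\rho Q),$$

with MMD as in (Gretton et al., 2012). The dual program of (Ruderman et al., 2012) contains an empirical version of this discrepancy as a data-fitting term. Here it is an amount that can safely be added to the lower bound.

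This quadratic case is closely related to the bounds of (Błasiok et al., 2023) between calibration error and the gain from post-processing a predictor. Their upper and lower bounds differ by a square. Higher degrees recover the gain itself, up to a vanishing penalty.

## 3. Optimality and Scope

### 3.1. The Rate

The factor $n^{-2}$ in (4) cannot be replaced by $o(n^{-2})$. This holds even if we compete only with affine maps and no longer require $L_n\ge N$.

**Theorem 4.** *Let $f$ and $I$ be as in Theorem 1, with $f'(1)$ in the interior of $I$. Let $\phi$ map $\mathcal X=\{0,1\}$ onto the endpoints of $I$. There is $c>0$ with the following property for all large $n$. If an $n$-sample objective satisfies $L(\phi)\le\mathbb I_f(P,Q)$ for all $P\ll Q$, then*

$$L(\phi)\le N(\tau\circ\phi)-c/n^2$$

*for some $P\ll Q$ and some $\tau\in\mathcal T_I$ that is affine on $I$.*

*Proof.* We may assume the underlying statistic is finite. Then $L(\phi)$ is an ordinary polynomial $\ell(p,q)$ of degree at most $2n$ in $p=P(1)$ and $q=Q(1)$.

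Choose $\alpha\in(0,1)$ with $f'([1-\alpha,1+\alpha])\subset I$. For $q\le1/2$ and $|p-q|\le\alpha q$, the density ratio lies in $[1-\alpha,1+\alpha]$ at both points. An affine self-map of $I$ therefore attains the divergence, which we denote by $d(p,q)$. Let $\epsilon$ be the supremum of $d-\ell$ over these pairs. On $[0,1/2]$ define

$$\Pi(q)=\ell((1+\alpha)q,q)+\ell((1-\alpha)q,q)-2\ell(q,q),\qquad\Xi(q)=d((1+\alpha)q,q)+d((1-\alpha)q,q).$$

Then $|\Pi-\Xi|\le2\epsilon$ and $\Pi'(0)=0$. The function $\Xi$ is smooth, with $\Xi'(0)=f(1+\alpha)+f(1-\alpha)=:\gamma>0$. Its Chebyshev truncation $\Xi_n$ of degree $2n$ satisfies $\|\Xi_n-\Xi\|_\infty=o(n^{-2})$ and $\Xi_n'(0)\to\gamma$.

Markov's inequality states that $\|r'\|_\infty\le4(\deg r)^2\|r\|_\infty$ for polynomials $r$ on $[0,1/2]$. Applied to $\Pi-\Xi_n$ it gives $\gamma-o(1)\le32n^2\epsilon$. $\square$

### 3.2. Comparison with Fitted Transformations

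Some penalty is needed even against shifts. For KL take $\phi(x)=x$ on $\{0,1\}$ and $p=eq/(1-q+eq)$ with $0<q<1$. Then

$$R(\phi)=KL(P,Q)=p-\ln(1-q+eq).$$

This is not a rational function of $q$, so no $n$-sample objective lies between $R$ and KL. At these same pairs, Jensen's inequality shows that the plug-in estimate of $R$ has mean strictly above KL.

Sample splitting cannot give (4) either. Let $\mathcal X$ be finite, let $P$ and $Q$ have full support, and let $\phi=f'(dP/dQ)$, the unique maximiser of $N$. A fitted critic $\hat\phi$ evaluated on held-out data has mean $\mathbb E N(\hat\phi)$. This is below $N(\phi)$ unless $\hat\phi=\phi$ on every possible training sample. In that case the procedure improves on $\phi$ for no pair of distributions.

### 3.3. Non-smooth Divergences

Without smoothness we obtain convergence but no rate. The next result includes the variational divergence. Let $O=(-\infty,\lim_{t\to\infty}f(t)/t)$, on which $f^\star$ is finite.

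**Theorem 5.** *For every $f$ there is a Lebesgue-null set $\mathcal N$ with the following property. For each compact interval $I\subset O$ there are objectives $L^{(k)}$, each using finitely many samples, such that*

$$N(\phi)\le L^{(1)}(\phi)\le L^{(2)}(\phi)\le\cdots\uparrow\mathbb I_f(P^\phi,Q^\phi)$$

*for all $P\ll Q$ and all critics with values in $I\setminus\mathcal N$.*

*Proof.* A convex function has a second-order expansion almost everywhere. So for $t\in O$ outside a Borel null set $\mathcal N$, the derivative $\rho(t)=(f^\star)'(t)\ge0$ exists, and there is a least positive integer $l(t)\ge\rho(t)$ with

$$f^\star(t+u)\le f^\star(t)+\rho(t)u+l(t)u^2\qquad\text{for }|u|\le1/l(t).$$

Put $G=\mathbb I_f(P^\phi,Q^\phi)-N(\phi)$. Enumerate the rational intervals $I_1,I_2,\dots$ and let

$$w_j=\mathbf 1_{I_j}/l,\qquad z_j=\int w_j\,d(P^\phi-\rho Q^\phi)\in[-1,1].$$

Adding $z_jw_j(\phi)/2$ to $\phi$ increases $N$ by at least $z_j^2/4$. Hence the quadratic polynomial $V=\frac14\sum_j2^{-j}z_j^2$ satisfies $0\le V\le G$. If $V=0$, then $P^\phi=\rho Q^\phi$ and so $G=0$.

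Enumerate the step functions $\tau_j:I\to O$ with rational breakpoints and values. Each $G_j=N(\tau_j\circ\phi)-N(\phi)$ is a polynomial of degree one. We have $G=\sup_jG_j$ by the standard representation. Indeed, subtracting $\epsilon$ from a critic with finite objective costs at most $\epsilon$ and moves its essential range into a compact subset of $O$. It can then be approximated in $L^1(P^\phi+Q^\phi)$ by step functions.

The quantities $m_k=\max\{1,\max_{j\le k}G_j/(V+1/k)\}$ increase with $k$. Each is a continuous function of $(V,G_1,\dots,G_k)$ on a fixed compact box. By Weierstrass' theorem there is a polynomial $p_k$ in these variables with

$$m_k-2^{-k}\le p_k\le m_k-2^{-k-1}.$$

Then $0\le Vp_k\uparrow G$, and we take $L^{(k)}=N+Vp_k$. $\square$

## 4. Summary and Discussion

Restricting to probability measures tightens the standard bound by the gain from the best shift of the critic. We have shown that, for smooth $f$ with $f''>0$, one unbiased objective collects the gain from every Sobolev transformation on a given range. It remains an exact representation, never falls below the standard bound, and pays a penalty of the optimal order $n^{-2}$.

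These guarantees concern expectations, so they do not evade the limits on high-confidence lower bounds in (McAllester & Stratos, 2020). The constant in Theorem 1 depends on $I$, and we claim neither concavity of $L_n$ in $\phi$ nor a useful variance bound for its statistic. It remains open whether the rate $n^{-2}$ can be attained by a correction as small as that of Theorem 2, and what the optimal rate is for non-smooth $f$.
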